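# Fast modes cannot always be neglected: a trichotomy for modal controllers of ODE-transport interconnections

Claude

*Autonomous unpublished manuscript*

## Abstract

Bajodek, Lhachemi and Valmorbida control an ODE coupled with a transport equation through an observer that copies the $n$ rightmost modes of the plant, or of its Padé model of order $N$. This article determines when that design succeeds as $n\to\infty$. We consider single-input single-output plants with one nondegenerate scalar transport channel, a fixed decay rate, and controllable and observable slow modes. The answer depends on an integer $d$ formed from three relative degrees. If $d<0$, the design succeeds. If $d=0$, truncation creates a feedthrough that can destabilize the loop. Its size follows an arctangent law in the ratio of the number of discarded modes to $\log N$. If $d>0$, the complete Padé model still gives a stabilizing controller. However, once any mode is discarded, even only the fastest, closed-loop eigenvalues converge to the open-loop eigenvalues that were to be moved, wherever the design poles are placed. Modifying one output matrix restores the decay rate for large $n$ without adding states.

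## 1 Introduction

A standard way to obtain a finite-dimensional controller for a distributed parameter system goes back to Sakawa [2] and Balas [3]. One moves the $n_0$ slow eigenvalues by observer-based feedback and lets the observer simulate $n-n_0$ further modes in open loop. The omitted modes cause spillover, which is expected to be harmless for large $n$. This has been proved for reaction-diffusion equations with boundary measurements [4] and, by small-gain arguments, for classes of Riesz-spectral systems [5]. Recent Galerkin designs allow more unbounded operators, still for parabolic plants [6].

Bajodek, Lhachemi and Valmorbida [1] give a Riesz-spectral version that tolerates errors in the modal data. They apply it to an ODE in feedback with a transport equation. To compute the modes, they replace the delay by a Padé approximant, put the resulting model in Jordan form, and keep its rightmost part. We ask **whether this procedure works when enough modes are kept, and which modes of the Padé model can be discarded**. The theorems of [1] do not decide this, because this plant has no Riesz basis of eigenfunctions (Remark 1).

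The existence of finite-dimensional compensators for delay systems is classical [7], as is the convergence of complete Padé models [8]. The closest earlier work is that of Zwart, Curtain, Partington and Glover [9, 10] on the open-loop convergence of partial fraction expansions of delay systems. Such convergence, with a small-gain argument, explains the favourable case for exact modes, and we do not claim that case as new. We know of no earlier necessary and sufficient criterion for the closed loop, and of no analysis of truncated Padé models that is uniform in both orders.

Our setting is the following:

- the input, the output and the transported signal are scalar;
- the transport channel is driven by the input, is seen by the output, and feeds back into itself;
- the decay rate is fixed, and the modes slower than this rate are controllable and observable.

Let $m$ be the number of discarded modes and $d$ the index defined in (2). For fixed design poles and large $n$, Theorem 1 shows that the design succeeds if $d<0$ or $m=0$. If $d=0$, it identifies the limiting closed-loop polynomial, with a transition at $m\asymp\log N$. If $d>0$ and $m\ge1$, the design fails, even with design poles that depend on $n$. The proof rests on the spurious eigenvalues of the Padé model. The fastest of them have modulus of order $N^2/\log N$, but their residues are too large for them to be neglected.

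Section 2 states the assumptions and describes the spectrum of the Padé models. Section 3 proves the trichotomy. Section 4 repairs the design, and Section 5 gives examples.

**Notation:** We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if also $g\lesssim f$. Implied constants depend on the plant and on parameters declared fixed, never on $N$ or $n$. For a function $R$ on $\{\operatorname{Re}s\ge-\delta\}$, we set
$$\|R\|_*=\sup_{\operatorname{Re}s\ge-\delta}\frac{|R(s)|}{1+|s|}.$$

## 2 Preliminaries and assumptions

### 2.1 System data

The plant is the ODE-transport interconnection of [1], with real matrices, $x\in\mathbb R^{n_x}$ and scalar $u,y,z$:
$$\dot x=Ax+Bz(t,0)+B_uu,\qquad \partial_tz=\tfrac1h\partial_\theta z,\qquad z(t,1)=Cx,\qquad y=C_yx. \tag{1}$$
Thus $z(t,0)=Cx(t-h)$ for $t\ge h$. Define
$$\ell=C(sI-A)^{-1}B,\quad g_u=C(sI-A)^{-1}B_u,\quad g_y=C_y(sI-A)^{-1}B,\quad g=C_y(sI-A)^{-1}B_u .$$

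**Assumption 1.** None of $\ell,g_u,g_y$ vanishes identically.

Let $r,r_u,r_y\ge1$ be their relative degrees. The *index* $d$ and the real number $\phi\ne0$ are defined by
$$d=r-r_u-r_y,\qquad \Phi:=\frac{g_yg_u}{\ell}=\phi s^d\big(1+O(1/s)\big)\quad(s\to\infty). \tag{2}$$
With $L=\ell e^{-hs}$, the characteristic function and the transfer function are
$$\Delta=\det(sI-A)(1-L),\qquad H=g+\Phi\frac{L}{1-L}.$$
Rescaling time changes neither $d$ nor $r$, and it does not change $\phi$ when $d=0$. We therefore take $h=1$ in all proofs.

### 2.2 Controllability and observability

Fix $\delta>0$ such that $\Delta$ has no zero on $\operatorname{Re}s=-\delta$. Let $a$ be the monic polynomial whose roots are the $n_0$ zeros of $\Delta$ in $\operatorname{Re}s>-\delta$. Let $b/a$ be the sum of the principal parts of $H$ at these points, and put $H^-=H-b/a$.

**Assumption 2.** We have $n_0\ge1$, and $a,b$ are coprime. Equivalently, the slow part is nontrivial, controllable and observable.

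### 2.3 Padé models

Put $\lambda=N(N+1)$ and
$$Q_N(s)=\sum_{k=0}^N\frac{N!\,(2N-k)!}{(2N)!\,(N-k)!\,k!}s^k,\qquad E_N(s)=\frac{Q_N(-s)}{Q_N(s)},\qquad \tau=-\frac{E_N'}{E_N}.$$
The *Padé model* replaces $e^{-hs}$ by a minimal realization of $E_N(hs)$. It has $N+n_x$ states. With $h=1$ and $L_N=\ell E_N$, its characteristic polynomial (up to a constant) and its transfer function are
$$\chi_N=\det(sI-A)\,Q_N\,(1-L_N),\qquad H_N=g+\Phi\frac{L_N}{1-L_N}.$$

We use the following classical facts [12, 13]. We have $E_N=e^{-s}+O(s^{2N+1})$ at $0$. The zeros of $Q_N$ are simple and lie in the open left half-plane, and
$$sQ_N''-(s+2N)Q_N'+NQ_N=0.$$
If $q_N$ is the leading coefficient of $Q_N$, then
$$Q_N(s)Q_N(-s)=q_N^2(-s^2)^NS(s),\qquad S(s)=\sum_{k=0}^N\binom{2k}{k}(-s^2)^{-k}\prod_{j=1}^k\big(\lambda-j(j-1)\big). \tag{3}$$
Identity (3) is the formula for the sum of squares of the spherical Bessel functions. The coefficients of $Q_N$ show that its zeros sum to $-\lambda$, that $|Q_N(s)|\le e^{|s|/2}$, and that $Q_N\to e^{s/2}$ locally uniformly.

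Much sharper information on the zeros is known [14]. The following elementary estimates suffice here.

**Lemma 1.** For large $N$, every zero $p$ of $Q_N$ satisfies $N\le|p|\le5N$ and $\operatorname{Re}p\le-N^{1/4}/3$. Let $s=-\xi+i\omega$ with $\xi\ge0$, and let $D$ be the distance from $i\omega$ to these zeros. Then
$$\frac{2\lambda}{(|\omega|+5N)^2}\le\tau(i\omega)\le1,\qquad \log|E_N(s)|\ge\frac{2\lambda\xi}{(|s|+5N)^2}, \tag{4}$$
$$\tau(s)=\tau(i\omega)\big(1+O(\xi/D)\big)\quad\text{if }\xi\le D/2, \tag{5}$$
$$\tau(s)=-2\lambda s^{-2}\big(1+O(N^2/|s|^2)\big)\quad\text{if }|s|\ge10N. \tag{6}$$

*Proof.* At a zero $p$, the differential equation gives $p+2N=2\sum_{p'\ne p}p/(p-p')$. If $|p|$ is minimal, each quotient has real part at most $1/2$, so $|p|\ge N+1$. If $|s|^2\ge9\lambda$, then $|S(s)-1|\le\sum_{k\ge1}(4/9)^k<1$. Hence $|p|\le5N$.

Next let $s=\pm i\varrho e^{i\theta}$ with $\varrho>0$ and $|\theta|\le N^{-3/4}/2$. Then
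$$S(s)=\sum_k4^{-k}\binom{2k}{k}u_ke^{-2ik\theta},\qquad u_k=\prod_{j=1}^k\frac{4(\lambda-j(j-1))}{\varrho^2}.$$
Let $u_\nu$ be the largest $u_k$. Comparison with the ratios adjacent to $\nu$ gives $u_{\nu\pm k}/u_{\nu\pm(k-1)}\le1-k(k-1)/\lambda$. Therefore
$$u_{\nu\pm k}\le u_\nu e^{-(k^3-k)/(3\lambda)}.$$
The terms of $e^{2i\nu\theta}S$ with $|k-\nu|\le N^{3/4}$ have positive real parts. Since $1/(2N+1)\le4^{-k}\binom{2k}k\le1$, there is $c>0$ with
$$\operatorname{Re}\big(e^{2i\nu\theta}S(s)\big)\ge u_\nu\Big(\frac1{2N+1}-Ne^{-cN^{1/4}}\Big)>0.$$
Thus $|\operatorname{Re}p|\ge N\sin(N^{-3/4}/2)\ge N^{1/4}/3$.

The polynomial $(1-\tau)Q_N(s)Q_N(-s)$ has the same leading term as $Q_N(s)Q_N(-s)$ and vanishes to order $2N$ at $0$. Hence $\tau=1-1/S$, which gives $\tau(i\omega)\le1$. The other assertions follow from $\sum p=-\lambda$ and
$$\tau(s)=\sum_p\frac{2\operatorname{Re}p}{(s-p)(s+\bar p)}=\sum_p\frac{2p}{s^2-p^2},\qquad \log|E_N(s)|=-\frac12\sum_p\log\Big(1-\frac{4\xi|\operatorname{Re}p|}{|s+\bar p|^2}\Big). \tag{7}$$
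For (5), note that each term of the first sum is positive at $i\omega$ and changes by a factor $1+O(\xi/D)$. ∎

Define $\hat a,\hat b$ and $H_N^-=H_N-\hat b/\hat a$ from the Padé model as in Section 2.2.

**Lemma 2.** Fix $\sigma\ge\delta$ such that $\Delta$ has no zero on $\operatorname{Re}s=-\sigma$. As $N\to\infty$, the zeros of $\chi_N$ in $\operatorname{Re}s\ge-\sigma$ converge with multiplicity to those of $\Delta$. The sums of the corresponding principal parts converge as well, so that $\hat a\to a$ and $\hat b\to b$. For some $\delta'>\delta$, we have $H_N^-\to H^-$ uniformly on $\operatorname{Re}s\ge-\delta'$, and $|H_N^-(s)|\lesssim(1+|s|)^{-1}$ there.

*Proof.* We have $|E_N|\le1$ on $\operatorname{Re}s\ge0$. Integrating (5) horizontally gives $|E_N|\lesssim1$ on $\operatorname{Re}s\ge-\sigma$. In this half-plane and outside a fixed disc, it follows that $|L_N|\le1/2$ and $|H_N|\lesssim1/|s|$. The same bounds hold for $L$ and $H$. Inside the disc, use the locally uniform convergence $\chi_N\to e^{s/2}\Delta$, Hurwitz's theorem and Cauchy's formula. For the last assertion, take $\sigma=\delta'$ slightly larger than $\delta$. ∎

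### 2.4 Fast eigenvalues of the Padé models

Fix a large $\rho_0$ such that $\Delta$ has no zero on $|s|=\rho_0$. Let $s_k=-\xi_k+i\omega_k$ be the zeros of $\chi_N$ with $|s_k|\ge\rho_0$. Call $s_k$ *inner* if $|s_k|\le N^{9/8}$ and *outer* otherwise. Put
$$w_k=\min\Big(1,\frac{N^2}{|s_k|^2}\Big),\qquad T_k=\tau(s_k)-\frac{\ell'}{\ell}(s_k),\qquad \Lambda=2r\log N,\qquad z_k=-\frac{2\lambda}{\Lambda s_k}.$$

**Lemma 3.** If $\rho_0$ is large enough, the following hold for large $N$.

(a) The number of zeros of $\chi_N$ in $|s|\le t$ is $O(t)$ for $t\ge1$. Moreover, $\xi_k>0$ and $\sum_k\xi_k=\lambda+O(1)$.

(b) Each $s_k$ is simple, and the residue of $H_N$ there is $\mu_k=\Phi(s_k)/T_k$. We have
$$|T_k|\asymp w_k,\qquad \xi_kw_k\asymp\log|s_k|,\qquad |s_k|\lesssim N^2/\log N. \tag{8}$$
More precisely,
$$T_k=\tau(i\omega_k)\big(1+O(N^{-1/5}+|s_k|^{-1})\big)\quad\text{for inner }s_k, \tag{9}$$
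$$T_k=-2\lambda s_k^{-2}\big(1+O(N^2|s_k|^{-2}+|s_k|N^{-2})\big)\quad\text{for outer }s_k. \tag{10}$$

(c) The $z_k$ in any fixed bounded set have the form $1+2\pi ij/\Lambda+o(1)$ with $j\in\mathbb Z$. Exactly one $z_k$ corresponds to each $j$ in any range $|j|\le K\Lambda$ with $K$ fixed.

*Proof.* The counting bound follows from Jensen's formula, since $|\chi_N(s)|\lesssim e^{|s|}$ and $\chi_N\to e^{s/2}\Delta\not\equiv0$. The zeros of $\chi_N$ sum to $\operatorname{tr}A-\lambda+(-1)^NCB$. At $s_k$ we have $L_N=1$, so
$$\log|E_N(s_k)|=r\log|s_k|+O(1)>0. \tag{11}$$
Hence $\xi_k>0$, and (a) follows.

By (4) and (11), $\xi_k\lesssim(1+|s_k|/N)^2\log|s_k|$. Suppose that $s_k$ is inner. If $|s_k|\le10N$, then $\xi_k\lesssim\log N$ and $D\ge N^{1/4}/3$. Otherwise $\xi_k\lesssim N^{1/4}\log N$ and $D\ge N$. In both cases $\xi_k/D\le N^{-1/5}$. Now (4) and (6) give $\tau(i\omega_k)\asymp w_k$, and (5) gives (9). Integrating (5) gives $\log|E_N(s_k)|\asymp\xi_kw_k$.

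If $s_k$ is outer, (6) gives (10), and (7) gives
$$\log|E_N(s_k)|=\frac{2\lambda\xi_k}{|s_k|^2}\big(1+O(N/|s_k|)\big). \tag{12}$$
Together with (11), this yields $\xi_kw_k\asymp\log|s_k|$. Since $\xi_k\le|s_k|$, it also yields $|s_k|\lesssim N^2/\log N$. The relative error in (10) is therefore $O(1/\log N)$, which proves (8). Finally, $(1-L_N)'(s_k)=T_k\ne0$. This gives simplicity and the residue.

For (c), boundedness of $z_k$ implies $r\log|s_k|\sim\Lambda$. Then (11) and (12) give $\operatorname{Re}z_k\to1$. On a fixed region $\{\operatorname{Re}z>1/2,\ |z|<K'\}$, put $s=-2\lambda/(\Lambda z)$. The product over the zeros of $Q_N$ gives
$$E_N(s)=(-1)^N\exp\big(-2\lambda/s+O(N^4/|s|^3)\big).$$
Consequently $L_N=\exp(\Lambda(z-1)+\varepsilon(z))$, where $\varepsilon$ is analytic and $\varepsilon=O(\log\Lambda)$. Apply Rouché's theorem to $z-1+\varepsilon(z)/\Lambda=2\pi ij/\Lambda$. ∎

## 3 Synthesis of the controller by modal truncation

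### 3.1 Controller data

A *truncation* is a pair $(N,\sigma)$ with $N\in\mathbb N\cup\{\infty\}$ and $\sigma\ge\delta$, such that the model has no eigenvalue on $\operatorname{Re}s=-\sigma$. For $N=\infty$, the model is the plant itself. The $n$ eigenvalues in $\operatorname{Re}s>-\sigma$ are retained, and the other $m=N+n_x-n$ are discarded. We set $m/\Lambda=\infty$ when $N=\infty$.

**All limits below are taken along an arbitrary sequence of truncations with $n\to\infty$.** This forces $N\to\infty$ and, by Lemma 2, $\sigma\to\infty$.

Let $(\hat A_0,\hat B_0,\hat C_0)$ be the modal block of the model for $\operatorname{Re}s>-\delta$. Let $(\hat A_1,\hat B_1,\hat C_1)$ be the block of the other retained modes. The controller of [1] is
$$\begin{aligned}\dot{\hat x}_0&=\hat A_0\hat x_0+\hat B_0u+G_0(\hat C_0\hat x_0+\hat C_1\hat x_1-y),\\ \dot{\hat x}_1&=\hat A_1\hat x_1+\hat B_1u,\qquad u=K_0\hat x_0.\end{aligned} \tag{13}$$
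In transfer form, it reads $u=(\beta/\alpha)(y-Mu)$, where
$$M=\hat C_1(sI-\hat A_1)^{-1}\hat B_1,\qquad \alpha=\det(sI-\hat A_0-\hat B_0K_0-G_0\hat C_0),\qquad \deg\beta<n_0.$$
By the separation principle, the design poles are the roots of
$$\Pi:=\det(sI-\hat A_0-\hat B_0K_0)\det(sI-\hat A_0-G_0\hat C_0)=\alpha\hat a-\beta\hat b. \tag{14}$$

A *target* is a real monic polynomial $\Pi$ of degree $2n_0$ with all roots in $\operatorname{Re}s<-\delta$. By Assumption 2 and Lemma 2, every target is attained when $N$ is large. Complex gains may be needed, but (14) determines $\alpha,\beta$ uniquely, and they are real. For fixed $\Pi$, they converge to the solution $(\alpha_\Pi,\beta_\Pi)$ of $\alpha a-\beta b=\Pi$.

By a Schur complement, the closed loop (1), (13) has characteristic function $(\Delta/a)\det(sI-\hat A_1)\,F$, where
$$F=\alpha a-\beta b-\beta aR,\qquad R=H^--M. \tag{15}$$
Its eigenvalues in $\operatorname{Re}s\ge-\delta$ are therefore the zeros of $F$ there. We say that it *has decay rate $\delta$* if there are none. As the closed loop is a retarded system, its solutions then decay like $e^{-\delta t}$ or faster [15].

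### 3.2 Truncation error

**Lemma 4.** Let Assumptions 1 and 2 hold.

(a) If $d<0$, or if $m=0$, then $\|R\|_*\to0$.

(b) If $d=0$ and $m/\Lambda\to\kappa\in[0,\infty]$, then $\|R+\gamma\|_*\to0$, where
$$\gamma=\frac{\phi}{\pi}\arctan(\pi\kappa). \tag{16}$$

(c) If $d>0$ and $m\ge1$, then $R=P+o(1)$ locally uniformly on $\operatorname{Re}s>-\delta$. Here $P$ is a polynomial of degree at most $d$ whose coefficient of $s^{d-1}$ tends to infinity in modulus.

*Proof.* **Step 1: reductions.** If a term of the sequence has $N=\infty$, Lemma 2 lets us replace it by a finite $N$ with the same $\sigma$ and $n$. We can choose this $N$ so that $M$ changes by at most $1/n$ on $\operatorname{Re}s\ge-\delta$ and $m/\Lambda\ge n$. We may thus assume that $N$ is finite. By passing to subsequences, we may also assume that $m/\Lambda\to\kappa\in[0,\infty]$.

Let $\mathcal D$ index the discarded eigenvalues. They satisfy $|s_k|\ge\sigma\ge\rho_0$ eventually. By Lemma 2,
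$$R=V+o(1)\ \text{ uniformly on }\operatorname{Re}s\ge-\delta,\qquad V(s)=\sum_{\mathcal D}\frac{\mu_k}{s-s_k}.$$
This settles the case $m=0$. Lemma 3 gives $|\mu_k|\lesssim|s_k|^d/w_k$ and
$$\sum_{\mathcal D}\frac1{|s_k|^2w_k}\le\sum_{\mathcal D}\Big(\frac1{|s_k|^2}+\frac1{N^2}\Big)\lesssim\frac1\sigma+\frac1N\to0. \tag{17}$$

We also need the position of the discarded eigenvalues. They are those with the largest values of $\xi_k=(2\lambda/\Lambda)\operatorname{Re}(1/z_k)$. We have $\operatorname{Re}(1/z)=1/(1+t^2)$ at $z=1+it$, and $\operatorname{Re}(1/z)\le1/K$ for $|z|\ge K$. Lemma 3(c) therefore gives two cases.

- If $\kappa<\infty$, the discarded $z_k$ approach the segment $\{1+it:|t|\le\pi\kappa\}$ and equidistribute on it. For $\kappa=0$, they all tend to $1$.
- If $\kappa=\infty$, the $z_k$ in any fixed bounded set are eventually all discarded.

**Step 2: $d<0$.** For $\operatorname{Re}s\ge-\delta$, we have $|s-s_k|\ge1$, and hence $|s_k|\le(1+|s|)|s-s_k|$. Thus
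$$\|V\|_*\le\sum_{\mathcal D}|\mu_k|/|s_k|, \tag{18}$$
which tends to zero by (17).

**Step 3: $d=0$.** We have
$$V(s)-V(0)=s\sum_{\mathcal D}\frac{\mu_k}{s_k(s-s_k)}.$$
The terms with $|s-s_k|\ge|s_k|/2$ contribute $o(1)$ to this sum, by (17). The other terms have $|s_k|\asymp|s|$, so there are $O(|s|)$ of them. Since $|s-s_k|\ge\xi_k/2$, each is $O(1/(|s|\log\sigma))$ by (8). Hence $\|V-V(0)\|_*\to0$.

The number $V(0)$ is real. By (2) and (17),
$$V(0)=-\phi\sum_{\mathcal D}\operatorname{Re}\frac1{s_kT_k}+o(1).$$
For inner eigenvalues, (8) and (9) give
$$\Big|\operatorname{Re}\frac1{s_kT_k}\Big|\lesssim\frac{\log|s_k|}{|s_k|^2w_k^2}+\frac{N^{-1/5}}{|s_k|w_k}.$$
By Lemma 3(a), the terms with $|s_k|\le N$ sum to $O(\sigma^{-1}\log\sigma+N^{-1/5}\log N)$. The remaining $O(N)$ inner terms are each $O(N^{-43/40})$. The inner contribution thus tends to zero. So does the inner part of $\sum\xi_k/\lambda$, because $\xi_k\lesssim N^{1/4}\log N$ there.

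For outer eigenvalues, (10) and (8) give
$$\operatorname{Re}\frac1{s_kT_k}=\frac{\xi_k}{2\lambda}+O\Big(\frac1{|s_k|}+\frac{\xi_k}{\lambda\log N}\Big).$$
The errors sum to $O(N^{-1/8}+1/\log N)$, by Lemma 3(a). Therefore
$$V(0)=-\frac{\phi}{2\lambda}\sum_{\mathcal D}\xi_k+o(1). \tag{19}$$
If $\kappa<\infty$, Step 1 gives
$$\frac1{2\lambda}\sum_{\mathcal D}\xi_k=\frac1\Lambda\sum_{\mathcal D}\operatorname{Re}\frac1{z_k}\longrightarrow\frac1{2\pi}\int_{-\pi\kappa}^{\pi\kappa}\frac{dt}{1+t^2}=\frac{\arctan(\pi\kappa)}{\pi}.$$
If $\kappa=\infty$, the same computation on bounded segments gives a lower limit of at least $1/2$. The identity $\sum_k\xi_k=\lambda+O(1)$ gives the matching upper limit. This proves (b).

**Step 4: $d>0$.** Expand $1/(s-s_k)$ in powers of $s$ up to order $d$. By (17), locally uniformly,
$$V(s)=-\sum_{j=0}^ds^j\sum_{\mathcal D}\frac{\mu_k}{s_k^{j+1}}+o(1).$$
It remains to show that $\eta=\sum_{\mathcal D}\mu_k/s_k^d$ tends to infinity in modulus.

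If $\kappa<\infty$, then (10) gives $\mu_k/s_k^d=-2\phi\lambda\Lambda^{-2}z_k^{-2}(1+o(1))$ uniformly on $\mathcal D$. The mean of $(1+it)^{-2}$ over $|t|\le\pi\kappa$ is $1/(1+\pi^2\kappa^2)$. Since $m\ge1$,
$$|\eta|\sim\frac{2|\phi|\,m\,\lambda}{\Lambda^2(1+\pi^2\kappa^2)}\longrightarrow\infty .$$

If $\kappa=\infty$, we use the retained eigenvalues instead. For the outer ones, (8) and Step 1 give $\xi_k/|s_k|\asymp1/|z_k|\to0$ uniformly, so $\arg T_k\to0$ by (10). For the inner ones, $\arg T_k=O(N^{-1/5}+\rho_0^{-1})$ by (9). Also $|T_k|\lesssim1$. If $\rho_0$ was fixed large enough, there is therefore $c>0$ such that every retained $s_k$ satisfies
$$\operatorname{Re}\frac{\mu_k}{\phi s_k^d}\ge c.$$
There are $n-O(1)$ of these. On the other hand, $s^{-d}H_N=O(s^{-2})$ at infinity, so the sum over all $s_k$ is
$$\sum_k\frac{\mu_k}{s_k^d}=-\frac1{2\pi i}\oint_{|s|=\rho_0}\frac{H_N(s)}{s^d}\,ds=O(1).$$
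Hence $|\eta|\ge c|\phi|n-O(1)$. ∎

### 3.3 Stability analysis

**Theorem 1.** Let Assumptions 1 and 2 hold, and consider any sequence of truncations with $n\to\infty$.

(i) Suppose that $d<0$, or that $m=0$. For every fixed target, the closed loop has decay rate $\delta$ for all large $n$.

(ii) Suppose that $d=0$ and $m/(2r\log N)\to\kappa\in[0,\infty]$. Fix a target $\Pi$ and put
$$\Pi_\gamma=\Pi+\gamma\beta_\Pi a,\qquad \gamma=\frac\phi\pi\arctan(\pi\kappa).$$
If all roots of $\Pi_\gamma$ lie in $\operatorname{Re}s<-\delta$, the closed loop has decay rate $\delta$ for all large $n$. Every root of $\Pi_\gamma$ in $\operatorname{Re}s>-\delta$ is a limit of closed-loop eigenvalues.

(iii) Suppose that $d>0$ and $m\ge1$. For any targets, which may depend on $n$, every eigenvalue of the plant in $\operatorname{Re}s>-\delta$ is a limit of closed-loop eigenvalues.

*Proof.* In case (i), set $\gamma=0$. In cases (i) and (ii), $\deg(\beta a)\le2n_0-1$, so (15) and Lemma 4 give
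$$F=\Pi_\gamma+o\big((1+|s|)^{2n_0}\big)\quad\text{uniformly on }\operatorname{Re}s\ge-\delta.$$
If $\Pi_\gamma$ has no root in this half-plane, then $|\Pi_\gamma|\gtrsim(1+|s|)^{2n_0}$ there, and $F$ eventually has no zero there either. The last assertion of (ii) follows from Hurwitz's theorem.

For (iii), let $\|\cdot\|$ be a norm on polynomials of bounded degree, and put $\nu=\|\alpha\|+\|\beta\|$. Every subsequence has a further subsequence along which
$$(\alpha,\beta)/\nu\to(\alpha_*,\beta_*)\ne0,\qquad P/\|P\|\to P_*\ne0,$$
with $P$ as in Lemma 4(c).

We claim that $\beta_*\ne0$. Otherwise (14) gives $\Pi/\nu\to\alpha_*a\not\equiv0$. This limit vanishes at a point of $\operatorname{Re}s>-\delta$, where no target has a root, contradicting Hurwitz's theorem.

Since $\|P\|\to\infty$, (15) now gives
$$\frac{F}{\nu\|P\|}\longrightarrow-\beta_*aP_*\not\equiv0$$
locally uniformly on $\operatorname{Re}s>-\delta$. Every root of $a$ is therefore a limit of zeros of $F$. ∎

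**Corollary 1.** Let Assumptions 1 and 2 hold.

(a) With exact modes ($N=\infty$), every fixed target gives decay rate $\delta$ for all large $n$ if and only if $d<0$.

(b) Suppose that $d>0$ and that the plant has an eigenvalue with positive real part. There is $n_*$ such that every truncation with $n\ge n_*$ and $m\ge1$ gives an unstable closed loop, for every target.

*Proof.* Only the case $d=0$ of (a) does not follow directly from Theorem 1. Here $\gamma=\phi/2$. Fix a target $\Pi$ and consider $\Pi_{t\gamma}$ for $t\ge0$. Since
$$\Pi_{t\gamma}=(\alpha_\Pi+t\gamma\beta_\Pi)a-\beta_\Pi b,$$
the limiting polynomial associated with a target $\Pi_{t\gamma}$ is $\Pi_{(t+1)\gamma}$.

We have $\beta_\Pi\ne0$, because $a$ does not divide $\Pi$. Hence $\Pi_{t\gamma}$ has roots near those of $a$ when $t$ is large. The set of $t$ for which it is a target is thus nonempty, relatively open and bounded. Let $t^*$ be its supremum.

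Only finitely many $t$ give a root on $\operatorname{Re}s=-\delta$. Otherwise the nonzero strictly proper function $\beta_\Pi a/\Pi$ would be real on that line. Its poles would then be symmetric about the line, whereas they all lie to its left. We can therefore choose a target $\Pi_{t\gamma}$ with $t+1>t^*$ such that $\Pi_{(t+1)\gamma}$ has no root on the line. The latter polynomial has a root to the right of the line, and Theorem 1(ii) applies. ∎

**Remark 1.** Theorem 1 does not contradict the abstract results of [1], which assume a Riesz basis. That hypothesis fails for (1) whenever $\ell\not\equiv0$, contrary to [1, Lemma 2]. Indeed, a Riesz basis with bounded input and output operators would make the residues of $H$ summable. At the exact eigenvalues, whose moduli grow linearly, the residues are asymptotic to $\phi s^d/h$. They are not summable if $d\ge-1$, and suitable $B_u,C_y$ always give $d=r-2\ge-1$. The failure of the basis property for delay equations is known; see, for example, [11].

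**Remark 2.** By (19), the feedthrough for $d=0$ is asymptotically $-\phi/2$ times the fraction of the trace of the Padé model that is discarded. It vanishes if $m=o(\log N)$ and reaches its full size once $m/\log N\to\infty$.

## 4 Synthesis of the controller with a regularized output

### 4.1 Controller data

Let $d\ge0$ and $m\ge1$, and let $\rho$ be the least modulus of a discarded eigenvalue. In (13), replace $\hat C_1$ by
$$\hat C_1f(\hat A_1),\qquad f(s)=(1-s/\Omega)^{-(2d+2)},\qquad \Omega>0. \tag{20}$$
The order, the gains and the state matrices $\hat A_0,\hat A_1$ are unchanged. This is a resolvent summation of the modal series. Summing divergent eigenfunction expansions is an old idea [16], and another summation method is used for open-loop control of delay equations in [11].

### 4.2 Stability analysis

**Theorem 2.** Let Assumptions 1 and 2 hold, with $d\ge0$. Consider any sequence of truncations with $n\to\infty$ and $m\ge1$. Choose $\Omega\to\infty$ with $\Omega^2=O(\rho)$, for instance $\Omega=\sqrt\rho$. For every fixed target, controller (13) modified by (20) gives decay rate $\delta$ for all large $n$.

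*Proof.* Formula (15) holds with $M_f=\hat C_1f(\hat A_1)(sI-\hat A_1)^{-1}\hat B_1$ in place of $M$. As in Theorem 1(i), it suffices to prove $\|H^--M_f\|_*\to0$. We may assume that $N$ is finite, as in Step 1 of Lemma 4. By Hurwitz's theorem, that replacement can be made without reducing $\rho$ by more than a factor of two.

Take $\delta'$ from Lemma 2. Closing the contour to the left gives, for $\operatorname{Re}s\ge-\delta$,
$$H_N^-(s)-M_f(s)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=-\delta'}\frac{H_N^-(\zeta)(1-f(\zeta))}{s-\zeta}\,d\zeta+\sum_{\mathcal D}\frac{\mu_kf(s_k)}{s-s_k}.$$
By Lemma 2 and the Cauchy–Schwarz inequality, the integral is bounded, uniformly in $s$, by a constant times
$$\Big(\int_{\operatorname{Re}\zeta=-\delta'}\frac{|1-f(\zeta)|^2}{(1+|\zeta|)^2}\,|d\zeta|\Big)^{1/2}.$$
This tends to zero by dominated convergence, since $|f|\le1$ on the line and $f\to1$ pointwise.

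For $k\in\mathcal D$, we have $|f(s_k)|\le(\Omega/|s_k|)^{2d+2}\lesssim|s_k|^{-d-1}$. Hence $|\mu_kf(s_k)|\lesssim1/(|s_k|w_k)$. By (17) and the estimate used for (18), the sum tends to zero in $\|\cdot\|_*$. Finally, $H_N^-\to H^-$ by Lemma 2. ∎

## 5 Applications

The ODE-transport example simulated in [1] has $n_x=1$, so $d=-1$. It belongs to the favourable case. The other two cases occur for a ring of $q\ge2$ integrators:
$$\dot x_1=x_q(t-h),\qquad \dot x_j=x_{j-1}\ \ (1<j<q),\qquad \dot x_q=x_{q-1}+u,\qquad y=x_1.$$
Here
$$H(s)=\frac{s^{q-2}e^{-hs}}{s^q-e^{-hs}},\qquad \Phi=s^{q-2},\qquad d=q-2,\qquad \phi=1.$$
Every mode is controllable and observable, and there is a real eigenvalue $p>0$.

Take $q\in\{2,3\}$ and $\delta=1/4$, and fix a target $\Pi=s^2+c_1s+c_0$. As $h\to0$, the eigenvalues in $\operatorname{Re}s\ge-2$ tend to the $q$-th roots of unity, so $n_0=1$. The argument of Lemma 2 shows that $R\to0$ uniformly for the exact truncation with $n=q$. For small $h$, the controller of order $q$ therefore has decay rate $\delta$. Fix such an $h$.

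### 5.1 Two integrators

The residue at $p$ is $b=p/(2+hp)$, and $\beta_\Pi=-\Pi(p)/b$. The coefficient of $s$ in $\Pi_\gamma$ is
$$c_1-\gamma(2+hp)\frac{p^2+c_1p+c_0}{p}.$$
Since $c_0,c_1>0$, it is negative whenever $\gamma\ge1/(2+hp)$. In that case $\Pi_\gamma$ has a root with positive real part.

Exact modes give $\gamma=1/2$. Thus the controller of order two stabilizes this plant, while all controllers of sufficiently large order with the same gains destabilize it. For large Padé models, discarding a sufficiently large constant times $\log N$ modes already causes instability.

### 5.2 Three integrators

Now $d=1$. The controller of order three stabilizes the plant. For large $N$, so does the controller built on all $N+3$ modes of the Padé model. By Corollary 1(b), every order $n$ with $n_*\le n<N+3$ gives an unstable loop, whatever the target. In particular, it is enough to remove the leftmost eigenvalue of the Padé model, with its conjugate if it is not real. The modification (20), with exponent four, restores decay rate $\delta$ for large $n$.

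## 6 Conclusions

Under Assumptions 1 and 2, the behaviour of modal controllers of large order for a scalar ODE-transport interconnection is governed by the sign of $r-r_u-r_y$. A negative index justifies modal truncation. A zero index produces the feedthrough (16). A positive index makes even the fastest mode of a large Padé model indispensable to the unmodified design, and a regularized output matrix removes this obstruction. The results are asymptotic and give no explicit threshold for $n$. Several transport channels, and decay rates growing with $n$, are not covered.

## References

1. M. Bajodek, H. Lhachemi, G. Valmorbida, Design of low-dimensional controllers for high-dimensional systems, arXiv:2310.13477.
2. Y. Sakawa, Feedback stabilization of linear diffusion systems, *SIAM J. Control Optim.* 21 (1983).
3. M. J. Balas, Finite-dimensional controllers for linear distributed parameter systems: exponential stability using residual mode filters, *J. Math. Anal. Appl.* 133 (1988).
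4. H. Lhachemi, C. Prieur, Finite-dimensional observer-based boundary stabilization of reaction-diffusion equations with either a Dirichlet or Neumann boundary measurement, arXiv:2108.10664.
5. L. Grüne, T. Meurer, Finite-dimensional output stabilization for a class of linear distributed parameter systems – a small-gain approach, arXiv:2104.06102.
6. V. Natarajan, L. Paunonen, Reduced-order control of parabolic systems with unbounded input and output operators, arXiv:2612.43405.
7. J. M. Schumacher, A direct approach to compensator design for distributed parameter systems, *SIAM J. Control Optim.* 21 (1983).
8. K. Glover, J. Lam, J. R. Partington, Rational approximation of a class of infinite-dimensional systems II, *Math. Control Signals Systems* 4 (1991).
9. H. J. Zwart, R. F. Curtain, J. R. Partington, K. Glover, Partial fraction expansions for delay systems, *Systems Control Lett.* 10 (1988).
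10. J. R. Partington, K. Glover, H. J. Zwart, R. F. Curtain, $L_\infty$ approximation and nuclearity of delay systems, *Systems Control Lett.* 10 (1988).
11. P. Barkhayev, Yu. Lyubarskii, Summation method in optimal control problem with delay, arXiv:2112.13437.
12. G. A. Baker, P. Graves-Morris, *Padé Approximants*, 2nd ed., Cambridge University Press, 1996.
13. *NIST Digital Library of Mathematical Functions*, §§10.49 and 18.34.
14. E. B. Saff, R. S. Varga, On the zeros and poles of Padé approximants to $e^z$. III, *Numer. Math.* 30 (1978).
15. J. K. Hale, S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.
16. V. B. Lidskii, Summability of series in the principal vectors of non-selfadjoint operators, *Trudy Moskov. Mat. Obshch.* 11 (1962).
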